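\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\Lap{\mathcal{L}}
\def\Cset{\mathcal{C}}
\def\F{\mathcal{F}}
\def\f{\mathfrak{f}}
\def\Ekin{\mathcal{E}_{\mathrm{kin}}}
\def\one{\mathbf{1}}
\def\Var{\operatorname{Var}}
\def\tr{\operatorname{tr}}
\def\hL{\hat L}

\title{Loss of loops in robust network formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} We study the Hu--Cai network energy with linear metabolic cost, from which a multiple of the Fiedler number is subtracted as a reward for robustness. Haskovec and Vyb\'\i ral, who proposed this functional, found numerically that a larger reward can produce fewer edges, and suggested a link with a multiple Fiedler number. We prove that the effect occurs with a simple Fiedler number, already for five vertices, unit lengths, one source and equal sinks.
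We then construct a plane network with Euclidean lengths, many sources and sinks, and $n=m+O(k+\log m)$ vertices, in which every sequence of $2^k$ numbers from $\{0,\dots,m\}$ appears as the numbers of loops of the optimal networks at increasing rewards. The Fiedler number is simple throughout this range of rewards. For $k=o(m)$ the amplitude $m$ is asymptotically optimal, since an extremal minimizer with simple Fiedler number has at most $n-2$ loops.
Finally, for general graphs and lengths, with one source and one sink, the optimal network can pass through $2^{\Omega(n^2)}$ different graphs, which is optimal up to the constant in the exponent. Both exponential constructions use data of widely different magnitudes.

\section{Introduction}
The model of Hu and Cai \cite{HC} describes a biological transportation network, such as the venation of a leaf, by edge conductivities that minimize the sum of a pumping cost and a metabolic cost. Its global minimizers have no loops if the metabolic cost is a strictly concave power of the conductivity \cite{BHMR}. For the linear cost the same is true of the extremal minimizers \cite[Theorem 2]{HV}. To account for the loops seen in nature, Haskovec and Vyb\'\i ral \cite{HV} subtracted from the energy with linear cost a multiple of the Fiedler number \cite{Fiedler} of the weighted graph. The resulting problem is convex, and its parameter $\mu$ is meant to control the redundancy of the network.

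In the two toy models and the seven-vertex experiment of \cite{HV}, the number of active edges indeed grows with $\mu$. In the experiment on a leaf-shaped mesh \cite[Section 5.2]{HV}, however, it drops slightly, close to a value of $\mu$ at which the Fiedler number appears to be double. The authors suggest that the two observations may be related and leave the matter open. This raises the question of how much monotonicity can be proved, at least while the Fiedler number is simple.

Our first aim is to show that no general statement of this kind holds. We begin with a five-vertex example with unit lengths, one source and equal sinks, in which a loop appears and later disappears although the Fiedler number is always simple (Proposition \ref{prop:toy}). We then construct plane networks with Euclidean lengths in which the number of loops follows any prescribed sequence of exponential length (Theorem \ref{thm:plane}). For instance, with $m+O(k+\log m)$ vertices the optimal network can alternate $2^k$ times between a tree and a graph with $m$ loops, and the Fiedler number stays simple. What the multiplicity does limit is the size of a drop: by Proposition \ref{prop:upper}, an extremal minimizer on $n$ vertices with simple Fiedler number has at most $n-2$ loops.

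Our second aim is to determine how many different graphs can be optimal as $\mu$ varies. Allowing arbitrary graphs and positive lengths, we construct an instance with $25k+3$ vertices, one source and one sink, in which \emph{every} bipartite graph between two fixed sets of $k$ vertices is selected by some value of $\mu$ (Theorem \ref{thm:dense}). The worst case is therefore $2^{\Theta(n^2)}$ graphs, far more than the $2^{O(n\log n)}$ forests on $n$ vertices.

Exponentially long solution paths are known for parametric linear programs \cite{Murty,GHOT}, minimum cost flows \cite{Zadeh,Carstensen,DS}, support vector machines \cite{GJM} and the Lasso \cite{MY}. From this line of work, which goes back to Klee and Minty \cite{KM}, we take the folding mechanism of Lemma \ref{lem:fold}. The digraph of Section \ref{subsec:constr} is a variant of the counting networks in \cite{Zadeh,DS}. We also use the known duality between eigenvalue optimization and graph embeddings \cite{SBXD,GHW}. These results do not settle our questions. A flow problem with linear costs and no capacities always has a loop-free solution, and in our model the parameter multiplies one fixed nonlinear function of the whole network. The new steps are to make the Fiedler term act as the cost of a single arc, to prove that it forces loops where the flow problem is indifferent, and to fit a linear program with order $n^2$ variables into the eigenvector equations of an $n$-vertex graph. We know of no earlier rigorous result on the loss of loops or the number of optimal graphs in this model.

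Section \ref{sec:model} recalls the model and gives the optimality conditions and the upper bound. Section \ref{sec:loss} treats the loss of loops, and Section \ref{sec:dense} the number of optimal graphs. Two auxiliary lemmas are proved in the Appendix (Section \ref{sec:app}).

\section{The model}\label{sec:model}
A \emph{network} consists of a connected simple graph $G=(V,E)$ with $n$ vertices, lengths $L_e>0$, and a nonzero vector $S\in\R^V$ of sources and sinks with zero sum. It is a \emph{plane network} if $G$ is drawn in the plane with straight, non-crossing edges and $L_e$ is the Euclidean length of $e$. We orient every edge $e=(i,j)$ arbitrarily and write $\nabla_e x:=x_i-x_j$. A \emph{flow} is a vector $Q\in\R^E$ with net outflow $S_i$ at every vertex $i$.

The conductivities range over $\Cset:=[0,\infty)^E$. An edge is \emph{active} if $C_e>0$, and $C$ is \emph{connected} if the active edges connect $V$. The \emph{number of loops} of a connected $C$ is the number of active edges minus $n-1$. By the principles of Thomson and Dirichlet, the pumping energy is
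\begin{equation}\label{eq:kin}
 \Ekin[C]=\min_{Q\text{ flow}}\sum_e \frac{L_eQ_e^2}{C_e}
 =\sup_{P\in\R^V}\Bigl(2S\cdot P-\sum_e\frac{C_e(\nabla_eP)^2}{L_e}\Bigr),
\end{equation}
with $0/0:=0$. It is convex and lower semicontinuous. When it is finite, the extrema are attained at the Kirchhoff pressures $P$ and the flow $Q_e[C]=C_e\nabla_eP/L_e$, and $\Ekin[C]=S\cdot P$. At a connected $C$ it is differentiable, with $\partial\Ekin/\partial C_e=-(\nabla_eP)^2/L_e$.

The Laplacian is given by $v^T\Lap[C]v=\sum_eC_e(\nabla_ev)^2$, and the Fiedler number $\f[C]$ is its second smallest eigenvalue. If $\f[C]$ is a simple eigenvalue, then $C$ is connected. With $\Var(x):=\min_z\sum_i|x_i-z|^2$ we have
\begin{equation}\label{eq:poincare}
 \sum_eC_e|\nabla_ex|^2\ge\f[C]\Var(x).
\end{equation}
After scaling the metabolic coefficient to one, the functional of \cite{HV} reads
\[
 \F_\kappa[C]:=\Ekin[C]+\sum_eL_eC_e-\kappa\,\f[C],\qquad \kappa:=\mu\,\frac{n-1}{2}\min_eL_e .
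\]
We use $\kappa\ge0$ as the parameter. A \emph{minimizer} is always a global minimizer on $\Cset$.

\subsection{Reduced lengths}
The Fiedler term acts on the flow by shortening the edges. The following lemma, proved in the Appendix, makes this precise. We call a flow \emph{optimal for the weights} $(\ell_e)$ if it minimizes $\sum_e\ell_e|Q_e|$.

\begin{lemma}\label{lem:opt}
(a) Let $\hat x\in\R^V$ satisfy $(\nabla_e\hat x)^2\le L_e$ for all $e$, and $\Var(\hat x)>\kappa$. Then $\F_\kappa$ has a minimizer, and
\[
 \F_\kappa[C]\ge\sum_e\Bigl(L_e-\frac{\kappa}{\Var(\hat x)}(\nabla_e\hat x)^2\Bigr)C_e\qquad\text{for all }C\in\Cset .
\]
(b) If $\F_\kappa$ has a minimizer, there is $x:V\to\R^n$ with $\sum_ix_i=0$, $\sum_i|x_i|^2=\kappa$ and $|\nabla_ex|^2\le L_e$, such that every minimizer $C$ has the following properties. We have $\Lap[C]x=\f[C]x$, the flow $Q=Q[C]$ is optimal for the \emph{reduced lengths}
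\[
 \hL_e:=\sqrt{L_e^2-L_e|\nabla_ex|^2},
\]
and
\begin{equation}\label{eq:CQ}
 \hL_eC_e=L_e|Q_e|,\qquad\text{in particular}\quad C_e\ge|Q_e| .
\end{equation}
All connected minimizers have the same pressure drops.
\end{lemma}

We shall also use a standard \emph{stability property}: if positive weights converge to positive limits, then eventually every optimal flow is optimal for the limit weights. Indeed, writing $Q=Q^+-Q^-$ gives a linear program whose solutions are the convex combinations of the optimal vertices, and each of the finitely many vertices that is not optimal in the limit is eventually not optimal.

\subsection{An upper bound on the number of loops}
The set of minimizers is a closed convex subset of $\Cset$, so it has an extremal point whenever it is nonempty. The next bound is a dimension count in the spirit of \cite{Pataki} and \cite[Theorem 2]{HV}.

\begin{proposition}\label{prop:upper}
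Let $C$ be a connected extremal minimizer of $\F_\kappa$ whose Fiedler number has multiplicity $r$. Then $C$ has at most $r(n-1)-\binom r2-1$ loops. For $r=1$ this bound is $n-2$.
\end{proposition}

\begin{proof}
Let $T$ be the set of active edges and $P$ the pressures. Consider the pairs $(y,\lambda)\in\R^T\times\R$ such that $\Lap[(y_e/L_e)_e]P=0$ and $\Lap[y]v=\lambda v$ for all Fiedler vectors $v$. The first requirement amounts to at most $n-1$ linear conditions. The second says that a symmetric operator on $\one^\perp$ vanishes on a given $r$-dimensional subspace, which amounts to at most $r(n-1)-\binom r2$ conditions.

If the bound fails, $|T|+1$ exceeds the number of conditions. Then there is a nonzero solution, and it has $y\ne0$. For small $|h|$, the conductivities $C+hy\in\Cset$ have the pressures $P$, the pumping energy $S\cdot P$ and the Fiedler number $\f[C]+h\lambda$. Thus $\F_\kappa[C+hy]$ is affine in $h$, hence constant, and $C$ is not extremal.
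\end{proof}

\section{Loss of loops with a simple Fiedler number}\label{sec:loss}

\subsection{Toy model: A triangle with a tail}
Let $V=\{1,\dots,5\}$, let the edges $12$, $13$, $23$, $34$, $45$ have unit length, and let $S=(4,-1,-1,-1,-1)$. No proper nonempty subset of $V$ is balanced, so every $C$ of finite energy is connected.

\begin{proposition}\label{prop:toy}
For $0<\kappa<34/5$ this network has a unique minimizer, and its Fiedler number is simple. The minimizer is a tree for $\kappa$ near $0$ and for $\kappa$ near $34/5$. It has a loop for all $\kappa$ in some open interval in between.
\end{proposition}

\begin{proof}
Existence follows from Lemma \ref{lem:opt}(a) with $\hat x=(3,3,2,1,0)$. Let $C$ be a minimizer, $\f=\f[C]$, and let $x$ be as in Lemma \ref{lem:opt}(b).

We claim that no Fiedler vector vanishes at vertex $5$, which implies simplicity. Such a vector would also vanish at $4$ and $3$, so it would be a multiple of $(1,-1,0,0,0)$. Then $C_{13}=C_{23}=:c$, and $\f=c+2C_{12}\ge4$ by \eqref{eq:CQ}. Applying \eqref{eq:poincare} to the indicators of $\{5\}$, $\{4,5\}$ and $\{1,2\}$ gives $C_{45}\ge4\f/5$, $C_{34}\ge6\f/5$ and $c\ge3\f/5$. By the eigenvalue equation,
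\[
 x_5-x_4=\frac{\f}{C_{45}}x_5,\qquad x_4-x_3=\frac{\f}{C_{34}}\Bigl(2-\frac{\f}{C_{45}}\Bigr)x_5
\]
are positive multiples of $x_5$. Both have norm larger than $0.9$, since $|\nabla_ex|^2=1-Q_e^2/C_e^2\ge1-(5/12)^2$ on these edges. The point $z=(x_1+x_2)/2$ satisfies $c(z-x_3)=\f z$, so $|z|\le|z-x_3|\le1$. Now $\sum_ix_i=0$ gives the contradiction
\[
 2.7<|2(x_4-x_3)+(x_5-x_4)|=|2z+3x_3|=(5-3\f/c)|z|\le2 .
\]

Let $C'$ be another minimizer. It has the same $P$ and $x$, so $C'_{45}=C_{45}$, and $\f[C']=\f[C]$ because $x_5\ne0$. Hence $y=C-C'$ satisfies $\Lap[y]p=0$ for the points $p_i=(P_i,x_i)$. By \eqref{eq:CQ}, $|\nabla_ep|=1$ whenever $y_e\ne0$. It follows that $y_{45}=y_{34}=0$. If $y\neq0$, then $y$ is nonzero on all three sides of the triangle, and $p_1,p_2,p_3$ are collinear with mutual distances one, which is impossible. So the minimizer is unique. As it is locally bounded by Lemma \ref{lem:opt}(a), it depends continuously on $\kappa$.

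As $\kappa\to0$, all reduced lengths tend to $1$, so eventually $Q_{23}=0$ by stability, and $C_{23}=0$. For the other end put $w:=|x_1+x_2-2x_3|\le2$. Using $|\nabla_ex|\le1$ we obtain
\[
 5\kappa=\sum_{i<j}|x_i-x_j|^2\le(4-w^2)+2+(4+2w)+(10+4w)+6=26+6w-w^2,
\]
where the five terms bound the pairs $12$; $13,23$; $14,24$; $15,25$; and $34,35,45$. As $\kappa\to34/5$ we thus have $w\to2$, so that $\hL_{13},\hL_{23}\to0$ and $\hL_{12}\to1$. Eventually $Q_{12}=0$ and $C_{12}=0$.

The three sets $\{\kappa;\,C_e=0\}$, $e\in\{12,13,23\}$, are closed in $(0,34/5)$ and pairwise disjoint, and two of them are nonempty. Therefore they do not cover the interval.
\end{proof}

\subsection{A plane network with exponentially many optimal flows}\label{subsec:constr}
Fix $N\ge2$ and integers $m_0,\dots,m_{N-1}\ge0$. We first define a flow problem on a digraph and then realize it in the plane.

\medskip\noindent\textbf{The digraph.} Its vertices are $a_j,b_j$ for $0\le j\le N$. For $0\le j<N$ there are arcs $a_j\to a_{j+1}$ and $b_j\to a_{j+1}$ of cost $0$, and arcs $b_{j+1}\to a_j$ and $b_{j+1}\to b_j$ of cost $3^{-j-1}$. In addition there are an arc $b_N\to a_N$ of cost $0$ and the \emph{control arc} $b_0\to a_0$ of cost $t$. Put $s_j:=3^{N-j}$ for $j<N$ and $s_N:=3$. The supply is $-s_j$ at $a_j$ and $s_j$ at $b_j$, except that we add $1$ at $a_0$ and at $b_0$ and subtract $2$ at $b_N$.

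For arc fluxes $z$ let $y_0:=z(b_0a_0)-s_0$ and $y_j:=z(a_{j-1}a_j)+z(b_{j-1}a_j)-s_j-1$ for $j\ge1$. Mass conservation is equivalent to $z(b_Na_N)=-y_N-1$ together with
\[
 z(a_ja_{j+1})-z(b_{j+1}a_j)=1+y_j,\qquad z(b_ja_{j+1})-z(b_{j+1}b_j)=1-y_j\qquad(0\le j<N).
\]
For $z\ge0$ this gives $y_{j+1}\ge\max\{|y_j|,1\}-s_{j+1}$, with equality exactly when each of the two differences has a vanishing term. Up to a constant, the cost of $z$ is $ty_0+\sum_{j=1}^N3^{-j}y_j$.

For $\sigma=(\sigma_0,\dots,\sigma_{N-1})\in\{\pm1\}^N$ put $y_N:=1-s_N$, $y_{N-1}:=\sigma_{N-1}$, and $y_j:=\sigma_j(y_{j+1}+s_{j+1})$ for $j\le N-2$. By induction, $|y_j|\le(3^{N-j}-1)/2$ for $j<N$ and $\sigma_jy_j\ge2$ for $j\le N-2$. Moreover,
\begin{equation}\label{eq:order}
 y_0=y_0^\sigma:=\sum_{j=0}^{N-1}\sigma_0\cdots\sigma_j\,3^{N-1-j}.
\end{equation}
These values give equality at every level and determine fluxes $z^\sigma\ge0$, all smaller than $U:=3^{N+1}$. The support of $z^\sigma$ consists of the control arc, a perfect matching between the levels $j$ and $j+1$ for each $j\le N-2$, one arc from level $N-1$ to $a_N$, and the arc $b_N\to a_N$. It is therefore a spanning tree. It contains $a_j\to a_{j+1}$ if and only if $\sigma_j=1$, and in that case deleting this arc separates $a_{j+1}$ from the control arc.

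By Lemma \ref{lem:fold} of the Appendix with $\omega=1$, there is an open interval $I_\sigma\subset(-\frac12,\frac12)$ such that $z^\sigma$ is the unique cheapest $z\ge0$ for $t\in I_\sigma$. The larger $y_0^\sigma$ is, the further to the left $I_\sigma$ lies. We fix $t_\sigma\in I_\sigma$ for each $\sigma$, and a number $t_0$ in the rightmost interval that exceeds all $t_\sigma$.

\medskip\noindent\textbf{The core.} Place $a_j$ at $K(\mathrm{i}/2)^j\in\mathbb{C}$ and $b_j$ at $-a_j$, with $K$ large. The arcs between consecutive levels form nested rhombi, and $b_N\to a_N$ is a diagonal of the innermost one. To draw the control arc, put $p:=b_0$, $o:=p+5\mathrm{i}$ and $q:=p+10\mathrm{i}$, with $S_o=S_q=0$. Replace the control arc by the two edges $po$, $oq$ and an arc $q\to a_0$ of cost $t_0-10$.

We now turn arcs into undirected edges, as in the classical reduction of flow problems to transportation problems. An arc $u\to u'$ of cost $c$ is replaced by a new vertex $w$ and the edges $uw$, $u'w$, where
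\[
 |w-u|-|w-u'|=c .
\]
We set $S_w:=-U$ and add $U$ to the supply of $u'$. The vertex $w$ lies on the segment $uu'$, with two exceptions.
\begin{itemize}
\item For $q\to a_0$ we take $w$ on the open segment from $-K+\mathrm{i}K$ to $K+\mathrm{i}K$. Such a point exists by the intermediate value theorem, and both its edges run outside the outer rhombus.
\item For $a_j\to a_{j+1}$ we use $m_j+1$ vertices $w$, on the perpendicular bisector and close to the midpoint. Each has $S_w=-U$ and adds $U$ to the supply of $a_{j+1}$.
\end{itemize}
We fix $K$ so large that all edges have length at least $5$. The resulting plane network is called the \emph{core}. It has $6N+6+\sum_jm_j$ vertices. For a flow on the core, $z_w$ denotes the flux from $u$ to $w$, so that the flux from $u'$ to $w$ is $U-z_w$. The edges $po$ and $oq$ always carry the same flux.

\begin{lemma}\label{lem:core}
Let $t\in I_\sigma$. Give $po$ and $oq$ the weight $5-(t_0-t)/2$, and every other edge of the core the weight $L_e$. A flow is optimal if and only if all $z_w$ are nonnegative and, for every arc, the $z_w$ of that arc add up to its flux in $z^\sigma$. In particular, the support of every optimal flow connects the core and contains $po$ and $oq$.
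\end{lemma}

\begin{proof}
Identify $q\to a_0$ with the control arc, and let $z_\alpha$ be the sum of the $z_w$ of the arc $\alpha$. These sums satisfy mass conservation in the digraph. Let $c_\alpha$ be the costs in the digraph. Up to a constant, the weighted cost of the flow is at least
\[
 \sum_\alpha c_\alpha z_\alpha+10\sum_wz_w^-,
\]
with equality if all $z_w\in[0,U]$. By linear programming duality, $\sum_\alpha c_\alpha(z_\alpha-z^\sigma_\alpha)=\sum_\alpha\bar c_\alpha z_\alpha$, with reduced costs $\bar c_\alpha\ge0$ that vanish on the support of $z^\sigma$. This support is a spanning tree, so each nonzero $\bar c_\alpha$ is a signed sum of costs along a cycle, and $\bar c_\alpha\le3/2$. Hence a flow with some $z_w<0$ is not optimal. The claim now follows from the uniqueness of $z^\sigma$ and from $z^\sigma<U$.
\end{proof}

\subsection{Arbitrary sequences of loop numbers}

\begin{theorem}\label{thm:plane}
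For all integers $k,m\ge1$ there are a plane network with
\[
 n=m+6k+6\lceil\log_2(m+1)\rceil+9
\]
vertices and an interval $(\kappa_-,\kappa_+)$ of positive numbers with the following properties.
\begin{enumerate}
\item[(i)] For every $\kappa\in(\kappa_-,\kappa_+)$ minimizers of $\F_\kappa$ exist, and each of them has a simple Fiedler number.
\item[(ii)] For every sequence $\beta_1,\dots,\beta_{2^k}\in\{0,\dots,m\}$ there are $\kappa_1<\dots<\kappa_{2^k}$ in this interval such that every minimizer of $\F_{\kappa_i}$ has exactly $\beta_i$ loops.
\end{enumerate}
\end{theorem}

In the proof we attach three long edges to the core. They make the Fiedler vector almost constant on the core, except for a dip at $o$ whose depth is set by $\kappa$. The dip shortens $po$ and $oq$, and so $\kappa$ takes over the role of $t$.

\begin{proof}
Let $h:=\lceil\log_2(m+1)\rceil$ and $N:=k+h$. Take $m_j=0$ for $j<k$, and let the last $h$ multiplicities be $1,2,\dots,2^{h-2}$ and $m+1-2^{h-1}$. Their subset sums are exactly $0,\dots,m$.

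Fix $D>n\sum_{e\in\text{core}}\sqrt{L_e}$. For a large number $R$, attach to $p,q,o$ three new vertices $p',q',o'$ with zero supply, by horizontal edges pointing to the left, of lengths $R^2$, $R^2$ and $(2R+D)^2$. This is a plane network with $n$ vertices. The constants in $O(\cdot)$ below do not depend on $R$. Put
\[
 \kappa(\tau):=6R^2+4R(D+\tau),\qquad\kappa_-:=2R^2+(2R+D)^2,\qquad\kappa_+:=\kappa(1).
\]
Let $g(d):=\sqrt{25-5d^2}$, and define $\tau_\sigma\in(0,1)$ by $g(\tau_\sigma)=5-(t_0-t_\sigma)/2$. For large $R$ the numbers $\kappa(\tau_\sigma)$ lie in $(\kappa_-,\kappa_+)$, and they are ordered like the $y_0^\sigma$. We shall prove, for large $R$, statement (i) and the following claim:
\begin{equation}\label{eq:claim}
 \text{every minimizer of $\F_{\kappa(\tau_\sigma)}$ has exactly }\sum_{j:\,\sigma_j=1}m_j\text{ loops.}
\end{equation}
This implies (ii). Indeed, by \eqref{eq:order} the sign vectors with a given beginning $(\sigma_0,\dots,\sigma_{k-1})$ are consecutive in the order of $y_0^\sigma$, and each of these $2^k$ blocks realizes all loop numbers $0,\dots,m$.

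\medskip\noindent\emph{Step 1: Existence and connectedness.} Let $\hat x$ equal $0$ at $o$, $2$ on the rest of the core, $R+2$ at $p'$ and $q'$, and $-2R-D$ at $o'$. Its entries add up to $O(1)$, so $\Var(\hat x)=\kappa(2)+O(1)>\kappa_+$. By Lemma \ref{lem:opt}(a), minimizers exist for $\kappa\le\kappa_+$, and $\F_\kappa[C]\ge\sum_{e\in\text{core}}C_e$. Comparing with unit conductivities on the core and zero elsewhere, we see that minimizers satisfy $C_e=O(1)$ on the core.

Let $\kappa\in(\kappa_-,\kappa_+)$, let $C$ be a minimizer, $\lambda:=\f[C]$, and let $x$ be as in Lemma \ref{lem:opt}(b). Suppose that $\lambda=0$. Since $\F_\kappa\le\F_0$, with equality at $C$, the point $C$ also minimizes $\F_0$. So $Q[C]$ is optimal for the weights $L_e$, and by Lemma \ref{lem:core} with $t=t_0$ the active edges connect the core. As $\Lap[C]x=0$, the map $x$ is constant on the core. Then $\kappa\le\sum_i|x_i-x_o|^2\le\kappa_-$, a contradiction. Hence $\lambda>0$.

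\medskip\noindent\emph{Step 2: Simplicity.} The three long edges are active and carry no flux. By \eqref{eq:CQ}, $|\nabla_ex|^2=L_e$ on them. Write $x_{o'}-x_o=(2R+D)\zeta$ with a unit vector $\zeta$. The eigenvalue equation at $o'$ gives $x_o=(C_{oo'}/\lambda-1)(2R+D)\zeta$. If $C_{oo'}\ge\lambda$, then $x_o\cdot\zeta\ge0$ and
\[
 0=\sum_ix_i\cdot\zeta\ge\sum_i(x_i-x_o)\cdot\zeta\ge(2R+D)-2R-n\sum_{e\in\text{core}}\sqrt{L_e}>0 .
\]
Therefore $C_{oo'}<\lambda$.

The matrix $\Lap[C]-\lambda I$ has exactly one negative eigenvalue, and its diagonal entry at $o'$ is negative. The Schur complement of this entry is thus positive semidefinite and has the same nullity. It is irreducible, with nonpositive off-diagonal entries. By the Perron--Frobenius theorem its kernel is spanned by a positive vector. This proves (i). We may replace $x$ by a scalar Fiedler vector $v$ that is positive except at $o'$.

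\medskip\noindent\emph{Step 3: Identification of the flow.} Let $\kappa=\kappa(\tau)$ with $\tau=\tau_\sigma$. The eigenvalue equations at $p',q',o'$ fix the signs in
\[
 v_{p'}=v_p+R,\qquad v_{q'}=v_q+R,\qquad v_{o'}=v_o-2R-D .
\]
From $\sum_iv_i=0$ we get $0<v_i<D$ on the core. Put $d_p:=v_p-v_o$ and $d_q:=v_q-v_o$. Then $\sum_iv_i^2=\kappa(\tau)$ gives
\begin{equation}\label{eq:dip}
 d_p+d_q=2\tau+O(1/R).
\end{equation}
Every vertex $i\ne o,o'$ has $(\Lap[C]v)_i>0$, and hence a neighbor with a smaller value. So $v_o$ is the minimum of $v$ on $V\setminus\{o'\}$, and $0\le d_p,d_q\le2$ for large $R$.

Summing the eigenvalue equation over $V\setminus\{o,o'\}$ yields
\[
 C_{op}d_p+C_{oq}d_q=\lambda\,(2R+O(1)),
\]
so $\lambda=O(1/R)$. Multiplying the equation at $i$ by $v_i-v_o$, summing over the core, and using the equations at $p'$ and $q'$, we obtain
\[
 \sum_{e\in\text{core}}C_e(\nabla_ev)^2=\lambda R(d_p+d_q)+O(\lambda).
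\]
Let $E'$ be the set of core edges other than $po$ and $oq$. Eliminating $\lambda R$ from the last two formulas gives
\[
 \sum_{e\in E'}C_e(\nabla_ev)^2+\tfrac12(d_p-d_q)(C_{op}d_p-C_{oq}d_q)=O(1/R).
\]
By \eqref{eq:CQ}, $C_{op}=5|Q_{po}|/g(d_p)$ and $C_{oq}=5|Q_{po}|/g(d_q)$. The function $5d/g(d)$ has derivative at least one, and so
\begin{equation}\label{eq:flat}
 \sum_{e\in E'}|Q_e|(\nabla_ev)^2+\tfrac12|Q_{po}|(d_p-d_q)^2=O(1/R).
\end{equation}

Take any sequence $R\to\infty$ and any corresponding minimizers. It suffices to prove \eqref{eq:claim} along a subsequence, so we may assume that $Q\to\bar Q$ and that $v$ converges on the core. The flow $\bar Q$ is optimal for the limits of the reduced lengths. We compare these limits with the weights of Lemma \ref{lem:core} for $t=t_\sigma$. For $e\in E'$ we have $\lim\hL_e\le L_e$, with equality if $\bar Q_e\ne0$, by \eqref{eq:flat}. By \eqref{eq:dip} and the concavity of $g$ we have $\lim(\hL_{po}+\hL_{oq})\le2g(\tau)$, with equality if $\bar Q_{po}\ne0$, again by \eqref{eq:flat}. Passing to the weights of Lemma \ref{lem:core} therefore keeps the cost of $\bar Q$ and does not lower the cost of any flow. So $\bar Q$ is optimal for those weights.

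In particular, the support of $\bar Q$ connects the core and contains $po$ and $oq$. By \eqref{eq:flat}, $d_p,d_q\to\tau$, and on the core without $o$ the vector $v$ tends to a constant $\bar v\ge\tau>0$. Hence all reduced lengths on the core converge to the weights of Lemma \ref{lem:core}. By stability, $Q$ itself is one of the flows described there, once $R$ is large. By \eqref{eq:CQ}, a core edge is then active exactly when it carries flux, and $C_e\to|\bar Q_e|$.

\medskip\noindent\emph{Step 4: All parallel routes are used.} Let $\sigma_j=1$, $u:=a_j$, $u':=a_{j+1}$, and let $w$ run through the $m_j+1$ vertices of this arc. Put
\[
 A_w:=C_{uw}\to\bar z_w,\qquad B_w:=C_{u'w}\to U-\bar z_w,\qquad \delta:=v_{u'}-v_u,\qquad\delta_w:=v_w-v_u .
\]
The eigenvalue equation at $w$ reads
\begin{equation}\label{eq:w}
 \delta_w=\frac{B_w\delta+\lambda v_w}{A_w+B_w}.
\end{equation}
Delete the edges $uw$ from the active graph, and let $Y$ be the component of $u'$. By the description of the support of $z^\sigma$, it contains all the vertices $w$, but neither $u$ nor $o'$. Summing the eigenvalue equation over $Y$ gives $\sum_wA_w\delta_w=\lambda\sum_{i\in Y}v_i$. Inserting \eqref{eq:w} and using $v>0$ on $Y$, we find
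\[
 \delta\sum_w\frac{A_wB_w}{A_w+B_w}\ge\lambda v_{u'} .
\]
Thus $\delta>0$ and $\lambda/\delta$ is bounded. Along a further subsequence, \eqref{eq:w} gives $\delta_w/\delta\to\theta-\bar z_w/U$, with $\theta$ independent of $w$. The edges $uw$ and $u'w$ have the same length, so
\[
 \hL_{uw}-\hL_{u'w}=\frac{L_{uw}\bigl((\delta_w-\delta)^2-\delta_w^2\bigr)}{\hL_{uw}+\hL_{u'w}}
 =\delta^2\Bigl(\frac12-\theta+\frac{\bar z_w}{U}+o(1)\Bigr).
\]
The left-hand side is the marginal cost of $z_w$ for the reduced lengths. Since $Q$ is optimal for them, a vertex $w$ with $z_w>0$ has the smallest marginal cost. Applied to the vertex with the largest $\bar z_w$, this shows that all $\bar z_w$ are equal, hence positive. So all $m_j+1$ routes are active for large $R$, and they contribute $m_j$ loops.

For an arc without flux in $z^\sigma$, the vertices $w$ are leaves of the active graph, and so are $p',q',o'$. As the support of $z^\sigma$ is a tree, \eqref{eq:claim} follows. There are finitely many $\sigma$, so one value of $R$ serves them all.
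\end{proof}

\begin{remark}
The proof exhibits $2^N$ different optimal graphs. For $m=1$ this is $2^{(n-10)/6}$, while a plane graph has at most $2^{3n}$ sets of edges. For $k=o(m)$ the network loses $(1-o(1))n$ loops between two values of $\kappa$. By Proposition \ref{prop:upper}, no statement of the form (i)--(ii) can hold with $m>n-2$.
\end{remark}

\section{The number of optimal graphs}\label{sec:dense}
Proposition \ref{prop:upper} shows that a connected extremal minimizer with order $n^2$ edges needs a Fiedler number of multiplicity of order $n$. We shall use the lengths to prescribe, approximately, a large space of Fiedler vectors. The eigenvector equations then become linear constraints on the conductivities. We first write a Klee--Minty type program with constraints of this form.

\subsection{A linear program in matrix form}

\begin{lemma}\label{lem:matrix}
For every $k\ge1$ there are sets $A$, $B$ with $|A|=5k$, $|B|=20k$, a set $E_0\subset A\times B$, subsets $A'\subset A$, $B'\subset B$ of size $k$ with $A'\times B'\subset E_0$, a pair $(i_*,j_*)\in E_0$, costs $c\in[0,\infty)^{E_0}$, and a matrix $\Phi\in\R^{B\times2k}$ with $\one^T\Phi=0$, such that the following holds. Let $\mathcal{Z}$ be the affine space of matrices $Z\in\R^{A\times B}$ that vanish outside $E_0$, have column sums $1$ and row sums $4$, and satisfy $Z\Phi=0$. For every $T\subset A'\times B'$ there are $\tau>0$ and $\theta\in\R$ such that
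\[
 \psi(Z):=\langle c,Z\rangle-\tau Z_{i_*j_*}-\theta
\]
has these properties:
\begin{enumerate}
\item[(a)] the minimum of $\psi$ on $\{Z\in\mathcal{Z};\,Z\ge0\}$ is zero, and every $Z$ attaining it is positive on $T$;
\item[(b)] for every $e\in(A'\times B')\setminus T$ there is $Z\in\mathcal{Z}$ with $\psi(Z)<0$ whose only negative entry is $Z_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N:=2k^2$ and $s_j:=2^{-j-3}$. Consider variables $u_j,w_j$, $0\le j<N$, and $y_0,\dots,y_N$ with
\begin{equation}\label{eq:chain}
 y_j=u_j-w_j,\qquad y_{j+1}=u_j+w_j-s_{j+1}\qquad(0\le j<N).
\end{equation}
This is the recursion of Lemma \ref{lem:fold} with $\omega=0$ and $\xi_{j+1}=2\min\{u_j,w_j\}$. Given signs $\sigma_0,\dots,\sigma_{N-2}$, put $y_{N-1}:=0$ and $y_j:=\sigma_j(y_{j+1}+s_{j+1})$, so that $0<\sigma_jy_j<s_j$ for $j\le N-2$. By Lemma \ref{lem:fold}(b), for some $|t|<1/2$ the point $u_j=y_j^+$, $w_j=y_j^-$ is the unique minimizer of
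\[
 ty_0+\sum_j3^{-j-1}(u_j+w_j)
\]
among the solutions of \eqref{eq:chain} with $u,w\ge0$. It has $u_j>0$ if $\sigma_j=1$. If $\sigma_j=-1$, a small negative $\xi_{j+1}$ lowers the objective, by Lemma \ref{lem:fold}(a), and makes $u_j$ the only negative entry of $(u,w)$. All these points satisfy
\begin{equation}\label{eq:small}
 \sum_j(|u_j|+|w_j|)\le1/3 .
\end{equation}

We cut the chain \eqref{eq:chain} into $2k$ pieces of length $k$ and store each piece in one row. The set $A$ consists of \emph{working rows} $0,\dots,2k-1$ and $3k$ \emph{idle rows}. Let $\mathbf{e}_h$ be the standard basis of $\R^{2k}$, with indices modulo $2k$. The table lists the $20k$ elements of $B$, the corresponding rows of $\Phi$, and the rows joined to them in $E_0$.
\begin{center}
\begin{tabular}{l|l|l}
column & row of $\Phi$ & joined to\\ \hline
$\mathsf U_h$, $0\le h<2k$ & $\mathbf e_{h+1}-\mathbf e_h$ & rows $\lfloor j/k\rfloor$ with $j\equiv h$, idle rows\\
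$\mathsf W_h$, $0\le h<2k$ & $\mathbf e_{h+1}+\mathbf e_h$ & rows $\lfloor j/k\rfloor$ with $j\equiv h$, idle rows\\
$\mathsf K_i$, $0<i<2k$ & $\mathbf e_{ik}$ & rows $i-1$ and $i$\\
$\mathsf K_0$ & $\mathbf e_0$ & row $0$, idle rows\\
$\mathsf K_{2k}$ & $\mathbf e_0$ & row $2k-1$, idle rows\\
$\mathsf D_i$, $0\le i<2k$ & $-\frac12(\mathbf e_{ik}+\mathbf e_{ik+k})-\sum_{j=ik+1}^{ik+k}s_j\mathbf e_j$ & row $i$\\
$\mathsf O$ & minus the sum of all other rows & idle rows\\
$12k-2$ fillers & $0$ & all rows
\end{tabular}
\end{center}
For $0\le j<N$ and $h\equiv j\pmod{2k}$, call $u_j$ and $w_j$ the entries of $Z$ in row $\lfloor j/k\rfloor$ and the columns $\mathsf U_h$ and $\mathsf W_h$. The column sums force $Z(i,\mathsf D_i)=1$. Row $i$ of $Z\Phi=0$ then says that $u_j-w_j=u_{j-1}+w_{j-1}-s_j$ for $ik<j<ik+k$, and that
\begin{equation}\label{eq:links}
 Z(i,\mathsf K_i)=\tfrac12+u_{ik}-w_{ik},\qquad Z(i,\mathsf K_{i+1})=\tfrac12-(u_{ik+k-1}+w_{ik+k-1}-s_{ik+k}).
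\end{equation}
The column sums of $\mathsf K_1,\dots,\mathsf K_{2k-1}$ give the remaining equations. So every $Z\in\mathcal{Z}$ yields a solution of \eqref{eq:chain}.

Conversely, every solution of \eqref{eq:chain} and \eqref{eq:small} extends to some $Z\in\mathcal{Z}$ whose other entries are nonnegative. Put $Z(i,\mathsf D_i)=1$ and use \eqref{eq:links}, which gives values in $[0,1]$. In the columns $\mathsf U_h,\mathsf W_h,\mathsf K_0,\mathsf K_{2k},\mathsf O$, let the idle rows share equally what is missing to the sum $1$. The idle rows are identical and $\one^T\Phi=0$, so they also satisfy $Z\Phi=0$. So far each working row has a sum in $(0,4)$, and each idle row has sum at most $(8k+2)/(3k)<4$. Let every row spread what is missing to $4$ equally over the fillers. The missing amounts add up to $20k-(8k+2)$, so each filler has column sum $1$.

Let $(i_*,j_*):=(0,\mathsf K_0)$, so that $Z_{i_*j_*}=\frac12+y_0$. Give this entry the cost $1$, the entries $u_j,w_j$ the cost $3^{-j-1}$, and all others the cost $0$. Let $A'$ be the set of even working rows and $B':=\{\mathsf U_0,\dots,\mathsf U_{k-1}\}$. The entries in $A'\times B'$ are distinct variables $u_j$ with $j\le N-2$. Given $T$, choose $\sigma_j=1$ exactly for the $u_j$ in $T$, put $\tau:=1-t$, and choose $\theta$ so that the minimum in (a) is zero.
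\end{proof}

\subsection{Every bipartite graph is selected}

\begin{theorem}\label{thm:dense}
For every $k\ge1$ there is a network with $n=25k+3$ vertices, positive (not necessarily Euclidean) lengths, one source and one sink, and two disjoint sets $A',B'$ of $k$ vertices, with the following property. For every $T\subset A'\times B'$ there is $\kappa>0$ such that $\F_\kappa$ has a minimizer, every minimizer is connected, and its active edges between $A'$ and $B'$ are exactly those of $T$.
\end{theorem}

\begin{proof}
We use the objects of Lemma \ref{lem:matrix}. Let $V:=A\cup B\cup\{p,q,o\}$, and let $E$ consist of all pairs of vertices except those in $(A\times B)\setminus E_0$. Extend $c$ by zero to $E$. For $C\in\R^E$ and $\Lambda\in\R$ put
\[
 H=H(C,\Lambda):=\Lap[C]-\Lambda(nI-\one\one^T).
\]
This matrix has zero row sums and off-diagonal entries $\Lambda-C_{ij}$, where $C_{ij}=0$ for non-edges. For $C\in\Cset$ it is positive semidefinite if and only if $n\Lambda\le\f[C]$.

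\medskip\noindent\emph{Step 1: The prescribed eigenspace.} For a small $\eps\in(0,1)$ let $\mathcal{W}\subset\R^V$ be spanned by the indicators $\one$, $\one_A$, $\one_B$, the columns of $\Phi$ extended by zero, and the vectors $\one_p-\eps\one_{i_*}$ and $\one_q-\eps\one_{j_*}$. If $H\mathcal{W}=0$ and $\Lambda>0$, then
\begin{equation}\label{eq:face}
 Z:=\frac{C|_{A\times B}}{5k\Lambda}\in\mathcal{Z},\qquad C_{pq}=(1-\eps^2)\Lambda+\eps^2C_{i_*j_*}.
\end{equation}
The first statement follows from $H\one_A=H\one_B=0$ and $H\Phi=0$, the second from $H_{pq}=\eps^2H_{i_*j_*}$. If $H\mathcal{W}=0$, $\Lambda=0$ and $C\ge0$, the same equations give $C|_{A\times B}=0$ and $C_{pq}=0$.

Conversely, let $Z\in\mathcal{Z}$ and $Y:=\one\one^T-5kZ\in\R^{A\times B}$. The matrix $Y$ has zero row and column sums, and $Y\Phi=0$. For $M>0$ define vectors in $\R^A$ by
\[
 \zeta_i:=M\Bigl(\one_i-\frac{\one}{5k}\Bigr)\ \ (i\in A),\qquad\zeta_j:=\frac{Y\one_j}{M}\ \ (j\in B),\qquad
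 \zeta_p:=\eps\zeta_{i_*},\quad\zeta_q:=\eps\zeta_{j_*},\quad\zeta_o:=-\zeta_p-\zeta_q ,
\]
and put $C^Z_{ij}:=1-\zeta_i\cdot\zeta_j$ for $i\neq j$. Then $C^Z=5kZ$ on $A\times B$, so $C^Z\in\R^E$. The matrix $H(C^Z,1)$ is the Gram matrix of the $\zeta_i$. Thus it is positive semidefinite and annihilates $\mathcal{W}$. Within $A$ the off-diagonal inner products are negative. All other inner products outside $A\times B$ are below $1$ if first $M$ is large and then $\eps$ is small, and then $C^Z>0$ outside $A\times B$. We fix one matrix $Z$ for each $T$ in Lemma \ref{lem:matrix}(a) and one for each pair $(T,e)$ in Lemma \ref{lem:matrix}(b), and choose $M$ and $\eps$ that serve these finitely many matrices.

\medskip\noindent\emph{Step 2: The data.} Let $X$ and $X'$ be the orthogonal projections onto $\mathcal{W}\cap\one^\perp$ and onto $\{v\in\mathcal{W}\cap\one^\perp;\,v_p=v_q\}$. For $e=(i,j)$ write $X(e):=|X(\one_i-\one_j)|^2$, and similarly $X'(e)$. We have $X'(pq)=0$. The vector $\one_A$ shows that $X'(e)>0$ on $E_0$. The vector $\one_p+\one_q-\eps\one_{i_*}-\eps\one_{j_*}$ shows that $X'(e)>0$ for all edges $e\ne pq$ at $p$. For a large number $R$ put
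\[
 L_e:=R^4X'(e)+R^2X(e)+\frac{c_e}{5k}+\frac1R,\qquad S:=\frac{\one_p-\one_q}{\sqrt{L_{pq}}} .
\]
These data do not depend on $T$. Now fix $T$, with $\tau,\theta,\psi$ from Lemma \ref{lem:matrix}, and put
\[
 \rho:=\frac{\tau}{5k\eps^2},\qquad\theta':=\theta-\rho(1-\eps^2),\qquad\kappa:=R^4\tr X'+R^2\tr X+\frac{\theta'}{n}.
\]
Then $\kappa>0$ for large $R$. Since $\sum_eX(e)C_e=\langle X,H\rangle+n\Lambda\tr X$, and likewise for $X'$, we have for all $C$ and $\Lambda$
\begin{equation}\label{eq:split}
 \sum_eL_eC_e-\kappa n\Lambda=R^4\langle X',H\rangle+\Pi+\Gamma+\rho C_{pq},
\end{equation}
where
\[
 \Pi:=R^2\langle X,H\rangle+\frac1R\sum_eC_e,\qquad\Gamma:=\frac{\langle c,C\rangle}{5k}-\rho C_{pq}-\theta'\Lambda .
\]
In the situation of \eqref{eq:face} we have $\Gamma=\Lambda\psi(Z)$.

\medskip\noindent\emph{Step 3: The edges of $T$ are active.} By Step 1 and Lemma \ref{lem:matrix}(a), the linear functional $\Gamma$ is nonnegative on the polyhedral cone $\{(C,\Lambda)\ge0;\,HX=0\}$. By Farkas' lemma there is a constant $M_0$, independent of $R$, such that $\Gamma\ge-M_0\|HX\|$ for all $(C,\Lambda)\ge0$, where $\|\cdot\|$ is the Frobenius norm.

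Let $C\in\Cset$ and $\Lambda:=\f[C]/n$, so that $H$ is positive semidefinite. Then
\[
 \|HX\|^2\le\langle X,H\rangle\tr H\le2\langle X,H\rangle\sum_eC_e\le\frac{\Pi^2}{2R}.
\]
For large $R$ it follows that $\Gamma\ge-\Pi/2$, and \eqref{eq:split} gives
\begin{equation}\label{eq:lower}
 \F_\kappa[C]\ge\Ekin[C]+\rho C_{pq}+\Pi+\Gamma\ge\Ekin[C]+\rho C_{pq}+\Pi/2 .
\end{equation}
So $\F_\kappa$ is coercive and has a minimizer. Sending the whole flow through $pq$ shows that $\Ekin[C]\le1/C_{pq}$. Take $Z$ from Lemma \ref{lem:matrix}(a), and scale $(C^Z,1)$ so that the edge $pq$ has conductivity $\rho^{-1/2}$. Then \eqref{eq:split} yields
\begin{equation}\label{eq:upperF}
 \min\F_\kappa\le2\sqrt\rho+O(1/R).
\end{equation}

Let $C$ be a minimizer. By \eqref{eq:lower} and \eqref{eq:upperF}, $\sum_eC_e=O(R)$. We have $L_{pq}=O(R^2)$, while the other edges at $p$ have lengths of order $R^4$. Testing \eqref{eq:kin} with multiples of $\one_p$ gives
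\[
 \Ekin[C]\ge\Bigl(C_{pq}+L_{pq}\sum_{i\ne p,q}\frac{C_{pi}}{L_{pi}}\Bigr)^{-1}\ge\frac{1}{C_{pq}+O(1/R)} ,
\]
and hence $\Ekin[C]+\rho C_{pq}\ge2\sqrt\rho-O(1/R)$. Comparing again with \eqref{eq:lower} and \eqref{eq:upperF}, we find that $\Pi$ and $\Gamma$ are $O(1/R)$ and that $\Ekin[C]+\rho C_{pq}\to2\sqrt\rho$. Therefore, as $R\to\infty$,
\[
 \sum_eC_e=O(1),\qquad HX\to0,\qquad\Gamma\to0,\qquad C_{pq}\to\rho^{-1/2},\qquad\Ekin[C]\to\sqrt\rho .
\]
Every accumulation point of $(C,\Lambda)$ has $H\mathcal{W}=0$ and $C_{pq}>0$. By Step 1 it has $\Lambda>0$, and its matrix $Z\ge0$ satisfies $\psi(Z)=0$. By Lemma \ref{lem:matrix}(a), for large $R$ every minimizer is connected and positive on $T$.

\medskip\noindent\emph{Step 4: The other edges between $A'$ and $B'$ are inactive.} Let $e\in(A'\times B')\setminus T$, and suppose that a minimizer has $C_e>0$. Take $Z$ from Lemma \ref{lem:matrix}(b). The only negative entry of $C^Z$ is $C^Z_e$, so $C+hC^Z\in\Cset$ for small $h>0$. Since $H(C^Z,1)$ is positive semidefinite, $\f[C+hC^Z]\ge\f[C]+nh$. Letting $h\to0$ and using \eqref{eq:split} for $(C^Z,1)$, we get from the minimality of $C$ that
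\[
 0\le-\sum_{e'\in E}C^Z_{e'}\frac{(\nabla_{e'}P)^2}{L_{e'}}+\psi(Z)+\rho C^Z_{pq}+O(1/R),
\]
where $P$ are the pressures of $C$. Here $(P_p-P_q)^2/L_{pq}=(S\cdot P)^2=\Ekin[C]^2\to\rho$. By the maximum principle all pressures lie between $P_q$ and $P_p$, so $(\nabla_eP)^2/L_e=O(L_{pq}/L_e)=O(R^{-2})$. All other terms of the sum are nonnegative. Hence $0\le\psi(Z)+o(1)$, which is false for large $R$.

There are finitely many sets $T$, so one value of $R$ serves them all.
\end{proof}

\begin{remark}
Theorem \ref{thm:dense} gives at least $2^{(n-3)^2/625}$ different optimal graphs for one network, out of the $2^{\binom n2}$ graphs on $n$ vertices. Both theorems use lengths of very different sizes, and Theorem \ref{thm:plane} also uses exponentially large sources and sinks. We do not know how many drops are possible with comparable lengths, one source and equal sinks, where Proposition \ref{prop:toy} provides one. Our results show that a drop does not require a multiple Fiedler number, but they do not identify its cause on the particular mesh of \cite{HV}.
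\end{remark}

\section{Appendix}\label{sec:app}

\subsection{Optimality conditions}

\begin{proof}[Proof of Lemma \ref{lem:opt}]
(a) The inequality follows from \eqref{eq:poincare}. Its coefficients are positive, so the lower semicontinuous functional $\F_\kappa$ is coercive and attains its minimum.

(b) Let $\mathcal{X}$ be the compact convex set of positive semidefinite matrices $X$ with $X\one=0$ and $\tr X=\kappa$. On $\Cset$ we have
\[
 -\kappa\f[C]=\max_{X\in\mathcal{X}}\,-\langle X,\Lap[C]\rangle ,
\]
and the right-hand side is a finite convex function on $\R^E$. Its subgradients at $C$ are the linear functionals $-\langle X,\Lap[\cdot]\rangle$ with $X$ attaining the maximum. Let $C$ minimize $\F_\kappa$. By the sum rule for subdifferentials, there is such an $X$ for which $C$ minimizes on $\Cset$ the functional
\[
 \mathcal{G}[C']:=\Ekin[C']+\sum_e\bigl(L_e-|\nabla_ex|^2\bigr)C'_e ,
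\]
where $X$ is written as the Gram matrix of vectors $x_i\in\R^n$. We have $\mathcal{G}\le\F_\kappa$, with equality at $C$. Hence every minimizer of $\F_\kappa$ minimizes $\mathcal{G}$ and gives equality. Equality means $\langle X,\Lap[C]\rangle=\kappa\f[C]$, that is, $\Lap[C]x=\f[C]x$.

Since $\mathcal{G}$ is bounded below and $\Ekin$ is nonincreasing, $|\nabla_ex|^2\le L_e$ for all $e$. For $Q=Q[C]$ and any flow $Q'$, the inequality between the arithmetic and geometric means and \eqref{eq:kin} give
\[
 2\sum_e\hL_e|Q_e|\le\sum_e\Bigl(\frac{L_eQ_e^2}{C_e}+\frac{\hL_e^2C_e}{L_e}\Bigr)=\mathcal{G}[C]
 \le\inf_{C'>0}\sum_e\Bigl(\frac{L_eQ_e'^2}{C'_e}+\frac{\hL_e^2C'_e}{L_e}\Bigr)=2\sum_e\hL_e|Q'_e| .
\]
So $Q$ is optimal. For $Q'=Q$ the first inequality is an equality in every term, which is \eqref{eq:CQ}.

Finally, $\F_\kappa$ is constant on the segment between two minimizers, so its convex summand $\Ekin$ is affine there. The pressures of the midpoint then attain the supremum in \eqref{eq:kin} at both endpoints. For connected conductivities this determines the pressure drops.
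\end{proof}

\subsection{A folding recursion}
The next lemma is a form of the classical mechanism behind \cite{KM,Murty,Zadeh}.

\begin{lemma}\label{lem:fold}
Let $\omega\ge0$ and $s_1,\dots,s_N\in\R$. For $y_0\in\R$ and $\xi\in\R^N$ define
\[
 y_j:=\max\{|y_{j-1}|,\omega\}-s_j+\xi_j\quad(1\le j\le N),\qquad\varphi(y_0,\xi):=\sum_{j=1}^N3^{-j}y_j .
\]
\begin{enumerate}
\item[(a)] The function $\varphi$ is strictly increasing in each $\xi_j$.
\item[(b)] Suppose that $y_0=y^*$ and $\xi=0$ give $|y_j|>\omega$ for $j\le N-2$ and $|y_{N-1}|=\omega$. Then for all $t$ in a nonempty open subinterval of $(-\frac12,\frac12)$, the point $(y^*,0)$ is the unique minimizer of $ty_0+\varphi(y_0,\xi)$ subject to $\xi\ge0$. The interval of a larger $y^*$ lies further to the left.
\end{enumerate}
\end{lemma}

\begin{proof}
Raising $\xi_j$ by $h>0$ raises $y_j$ by $h$ and changes each later $y_i$ by at most $h$. As $\sum_{i>j}3^{-i}<3^{-j}$, this proves (a).

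By (a), $\varphi(y_0,0)$ is the minimum, for given $y_0$, of a linear function on the convex set defined by $y_j\ge\max\{|y_{j-1}|,\omega\}-s_j$. So it is convex in $y_0$. Its Lipschitz constant is less than $1/2$. Near $y^*$ the functions $y_1,\dots,y_{N-1}$ are affine in $y_0$ with slopes $\pm1$, while $y_N$ has a kink at $y^*$. Hence the one-sided derivatives of $\varphi(\cdot,0)$ at $y^*$ differ, and (b) holds whenever $-t$ lies strictly between them. The order of the intervals follows from convexity.
\end{proof}

\end{document}
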